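\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prob}{\mathbb{P}}

\title{Price Traps and the Limits of the\\ Stochastic First Welfare Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dognini's Stochastic First Welfare Theorem gives conditions under which two households, trading two goods at maximum speed under prices drawn from any positive integrable density, converge almost surely to a Pareto optimum. I show that, for this class of densities, the theorem extends to any number of households but to no larger number of goods. The main example has three goods and three Cobb--Douglas households. Adding an arbitrarily small mass near one price turns any locally bounded density into a trap: from suitable open sets of initial allocations, and with probability arbitrarily close to one, trade converges to an inefficient allocation. This happens although the price determines all trades and every household gains in every period. The perturbed density is unbounded, but there is also a bounded smooth trap that vanishes only on a line. A second example, in which the trade speeds are chosen, covers every $L\geq3$ with at least $L+2$ households.
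\end{abstract}

\section{Introduction}\label{sec1}

\textsc{voluntary exchange} is expected to exhaust the gains from trade, even when it takes place at prices that do not clear markets. Dognini (2025) gives this expectation a probabilistic form. An auctioneer holds a fixed density $\psi$ over prices and, in each period, draws from its restriction to the prices at which some trade is possible. Households then move along straight lines toward their demands until one of them arrives. The Stochastic First Welfare Theorem of that paper concerns two households and two goods. Under a compactness assumption, and for utility functions that are \emph{attractive}, it yields almost sure convergence to a Pareto optimum. All it asks of $\psi$ is to be positive and integrable. A more general version of the theorem is the first problem listed in the conclusion of that paper.

This paper shows how far the statement can be extended. With two goods, it holds for any number of households, and attractiveness can be dropped (Theorem \ref{thmTwo}). With three goods and three households, it is false, even for Cobb--Douglas utility functions, which are attractive (Theorem \ref{thmTrap}). It is also false for every $L\geq3$ goods and $H\geq L+2$ households (Theorem \ref{thmMany}).

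The three-by-three example is the main result. There, the price determines the trades, so the failure cannot be blamed on a rule that excludes someone from the market. All three households gain in every period, one of them always obtains its entire demand, and every open set of trade-compatible prices has positive probability. Yet, from suitable open sets of initial allocations, the economy most likely stays forever next to an inefficient allocation. The density responsible can be made to agree with any locally bounded one outside an arbitrarily small ball.

The mechanism is as follows. Two households have the same preferences and almost the same marginal rates of substitution, while those of the third are quite different. The trade-compatible prices then form a thin sliver joining the two valuations. Prices in the middle of the sliver produce large gains. Prices at the pair's end mostly bring the pair closer together, and this makes the sliver thinner. A small excess of probability at that end can therefore outweigh the middle by an ever larger margin.

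The difficulty is that the density is fixed in advance. Each draw displaces the sliver by a random amount, and its width soon falls below that amount. One would thus expect it to miss any small target placed in its way. I overcome this with a self-similar sequence of targets along which trade corrects earlier displacements faster than the sliver shrinks.

\subsection{Related literature}

Convergence of utility-improving exchange to the Pareto set is a classical theme. Deterministic results go back to Uzawa (1962) and Hahn (1962), and were developed by Smale (1976) and Champsaur and Cornet (1990). Hurwicz, Radner, and Reiter (1975) obtained convergence for a random bidding process. The usual argument is that welfare is bounded and keeps rising by a definite amount while the economy is away from the Pareto set. My proof of Theorem \ref{thmTwo} is an instance of it.

It is also known that trade can stop short of efficiency when only some groups may meet (Feldman 1973). No such restriction is present in Theorem \ref{thmTrap}. The phenomenon is closer to the jamming of descent algorithms (Wolfe 1972). In particular, the use of a configuration that reproduces itself while collapsing at two different rates is an idea found in McKinnon's (1998) counterexample for the Nelder--Mead method. Here the configuration must also withstand noise in every period.

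The closest work is Dognini (2025), from which I take the model. I know of no earlier counterexample to convergence for its maximum-speed processes. Numbered references to that paper follow the version of September 30, 2026.

\subsection{Outline of the paper}

Section \ref{sec2} recalls the model and treats two goods. Section \ref{sec3} introduces the three-good economy, Section \ref{sec4} builds the self-similar trade path, and Section \ref{sec5} turns it into a counterexample. Section \ref{sec6} deals with any number of goods, and Section \ref{sec7} discusses the scope of the results. The Appendix contains the proofs.

\section{Edgeworth processes and the case of two goods}\label{sec2}

There are $H\geq2$ households and $L\geq2$ goods. Each utility function $u^h$ is continuous on $\R^L_+$. On $\R^L_{++}$, it is smooth and strictly quasi-concave, with a strictly positive gradient. Its Walrasian demand $x^h$ is smooth and interior. Given an allocation $\omega\in\R^{HL}_{++}$ and prices $p=(q,1)$, let $z^h=x^h(p,p\cdot\omega^h)-\omega^h$. If $z^h\neq0$, then $u^h(\omega^h+sz^h)$ is strictly increasing in $s\in[0,1]$ (Dognini 2025, Lemma 11). The sets of \emph{relative trade speeds} and of \emph{trade-compatible prices} are
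\begin{align*}
\mathcal S(\omega,q)&=\Bigl\{s\in[0,1]^H\Bigm| \textstyle\sum_h s_hz^h=0\text{ and }s_hz^h\neq0\text{ for some }h\Bigr\},\\
\T(\omega)&=\{q\in\R^{L-1}_{++}\mid\mathcal S(\omega,q)\neq\emptyset\}.
\end{align*}
Let $\mathcal P$ be the set of Pareto optimal allocations, that is, those at which all utility gradients are parallel. Let $\mathcal D(\omega)\subset\R^{HL}_{++}$ be the set of reallocations of $\omega$ that leave nobody worse off.

A \emph{price density} is an integrable function $\psi$ on $\R^{L-1}_{++}$ that is positive almost everywhere, and I write $\nu(A)=\int_A\psi$. Since only $\nu$ matters, requiring positivity everywhere would give the same processes.

\begin{definition}\label{defProcess}
Let $\psi$ be a price density and $\delta\in(0,1]$. A random sequence $\{\omega_t\}_{t\geq0}$, with $\omega_0$ given, is a \emph{$\psi$-process with speed at least $\delta$} if the following holds almost surely. When $\omega_{t-1}\in\mathcal P$, we have $\omega_t=\omega_{t-1}$. Otherwise, $\nu(\T(\omega_{t-1}))>0$, a price $q_t$ is drawn with
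\begin{equation}\label{eqLaw}
\Prob(q_t\in A\mid\text{past})=\frac{\nu(A\cap\T(\omega_{t-1}))}{\nu(\T(\omega_{t-1}))},
\end{equation}
and $\omega^h_t=\omega^h_{t-1}+s_{t,h}z^h$ for some $s_t\in\mathcal S(\omega_{t-1},q_t)$ with $\Vert s_t\Vert_\infty\geq\delta$. The case $\delta=1$ is called \emph{maximum speed}.
\end{definition}

Theorem 18 of Dognini (2025) assumes $H=L=2$, attractive utility functions, a compact $\mathcal D(\omega_0)$, and maximum speed. It concludes that $\Prob(\lim_t\omega_t\in\mathcal P)=1$.\footnote{There, (\ref{eqLaw}) is conditioned on $\omega_{t-1}$ alone. That weaker condition follows from (\ref{eqLaw}), and it is all that the proof of Theorem \ref{thmTwo} uses.} Attractiveness means that each marginal rate of substitution approaches the corresponding price ratio monotonically as the household moves toward its demand. Cobb--Douglas functions are attractive (Dognini 2025, Proposition 15), and they make $\mathcal D(\omega_0)$ compact.

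I first record that the number of households is no obstacle.

\begin{theorem}\label{thmTwo}
Let $L=2$, $H\geq2$, and $\delta>0$, and let $\mathcal D(\omega_0)$ be compact. For every price density $\psi$, every $\psi$-process with speed at least $\delta$ converges almost surely to a Pareto optimal allocation.
\end{theorem}

With two goods, $\T(\omega)$ is an interval whose length measures the disagreement among households. With three goods, its area can be tiny while the disagreement is large.

\section{An economy with three goods}\label{sec3}

In Sections \ref{sec3}--\ref{sec5}, $H=L=3$ and
\[
u^1(c)=u^2(c)=\prod_{i=1}^3c_i^{\alpha_i},\qquad u^3(c)=\prod_{i=1}^3c_i^{\gamma_i}.
\]
Here $\alpha,\gamma\in\R^3_{++}$ each have coordinates adding up to one, and the three ratios $g_i=\gamma_i/\alpha_i$ are distinct. Units are chosen so that the aggregate endowment is $3\one$, where $\one=(1,1,1)$. From now on, allocations have this total, and openness is relative to the set of such allocations.

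Equal division, $\bar\omega=(\one,\one,\one)$, is inefficient. At $\bar\omega$, the marginal rates of substitution are $q^*=(\alpha_1/\alpha_3,\alpha_2/\alpha_3)$ for the first two households and $(\gamma_1/\gamma_3,\gamma_2/\gamma_3)$ for the third. Let $\mathcal K$ be the segment joining these two points and $\Lambda$ the line through them.

\begin{example}\label{ex1}
Take the preferences represented by $c_1c_2c_3$, $c_1c_2c_3$, and $c_1c_2^2c_3^3$. Then $g=(1/2,1,3/2)$, and $\mathcal K$ joins $q^*=(1,1)$ to $(1/3,2/3)$. A single trade from $\bar\omega$ at prices $(5,6,7)$ would give $(6/5,1,6/7)$ to each of the first two households and $(3/5,1,9/7)$ to the third. This allocation is Pareto optimal, and everyone strictly prefers it to $\bar\omega$.
\end{example}

Write $\circ$ for the coordinatewise product, and let
\[
d_1=g-\one,\qquad d_2=d_1\circ d_1-\bigl(\alpha\cdot(d_1\circ d_1)\bigr)\one .
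\]
Both vectors are orthogonal to $\alpha$. Since the $g_i$ are distinct, $\{\one,d_1,d_2\}$ is a basis. Define linear maps $w$ and $\kappa=(\kappa_1,\kappa_2)$ by $c=w(c)\one+\kappa_1(c)d_1+\kappa_2(c)d_2$, so that $w(c)=\alpha\cdot c$. Household $h$ has \emph{weight} $w_h=w(\omega^h)$ and \emph{position} $a^h=\kappa(\omega^h)/w_h\in\R^2$. The resource constraint reads $\sum_hw_h=3$ and $\sum_hw_ha^h=0$.

Prices can be placed in the same plane. Let $\beta(y)=\one+y_1d_1+y_2d_2$ and, when $\beta(y)\in\R^3_{++}$, let $p_i(y)=\alpha_i/\beta_i(y)$. Normalizing $p(y)$ gives a diffeomorphism $y\mapsto q(y)$ from an open triangle onto $\R^2_{++}$, with $q(0)=q^*$. I also refer to $y$ as a price. Finally, let $\pi_y(c)=\kappa(c)-w(c)y$.

\begin{lemma}\label{lemTrade}
At the price $y$, we have $\sum_hs_hz^h=0$ if, and only if,
\begin{equation}\label{eqTrade}
s_1w_1(a^1-y)+s_2w_2(a^2-y)=s_3\,\pi_y(z^3).
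\end{equation}
After such a trade, household $h\in\{1,2\}$ has some weight $w_h'$ and the position
\begin{equation}\label{eqUpdate}
y+(1-s_h)\frac{w_h}{w_h'}(a^h-y),
\end{equation}
which lies on the segment from $a^h$ to $y$.
\end{lemma}

The next result shows that the process is well defined and that the speeds leave no room for choice.

\begin{lemma}\label{lemExist}
If $a^1\neq a^2$, then $\T(\omega)$ has nonempty interior. For almost every $q\in\T(\omega)$, the elements of $\mathcal S(\omega,q)$ are strictly positive and proportional to one another, and each leads to an allocation at which again $a^1\neq a^2$.
\end{lemma}

Hence, from any allocation with $a^1\neq a^2$, there is exactly one maximum-speed $\psi$-process in law. Almost surely, every household strictly gains in every period of it.

I now describe trade near equal division, on a scale at which first coordinates are of order $\rho$ and second coordinates are of order $\rho^2$.

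\begin{lemma}\label{lemLocal}
For every $C>0$, there is $\bar\rho>0$ with the following property. Let $0<\rho\leq\bar\rho$ and $\mathcal B=[-C\rho,C\rho]\times[-C\rho^2,C\rho^2]$. Suppose that $a^1,a^2\in\mathcal B$ and that all weights lie in $[1/2,2]$. Then, with implied constants depending only on $C$, $\alpha$, and $\gamma$:
\begin{itemize}
\item[i.] if $y\in\mathcal B$, each of $\kappa(z^3)$ and $\pi_y(z^3)$ has the form $\lambda(1,y_1+O(\rho^2))$ with $\lambda\in[1/4,4]$;
\item[ii.] if $\Vert y\Vert\leq\bar\rho$, the first coordinate of $\pi_y(z^3)$ is positive;
\item[iii.] $\T(\omega)$ lies within distance $O(\rho)$ of $\mathcal K$.
\end{itemize}
\end{lemma}

By item i, the third household pushes the other two in a direction whose slope is the first coordinate of the price. This dependence on the price is what allows the auctioneer to steer.

\section{A self-similar trade path}\label{sec4}

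Consider first an idealization in which all weights equal one and the error in Lemma \ref{lemLocal}.i is absent. For a price $A_k=(A_{k,1},A_{k,2})$, let
\[
\Phi_k(X)=(X_2-A_{k,2})-A_{k,1}(X_1-A_{k,1}).
\]
Suppose one of households 1 and 2, the \emph{leader}, is at $M$ and trades with speed one, while the other, the \emph{follower}, is at $F$. By (\ref{eqTrade}), the follower's speed is $-\Phi_k(M)/\Phi_k(F)$. The leader ends at $A_k$ and the follower at
\[
G_k(M,F)=F-\frac{\Phi_k(M)}{\Phi_k(F)}(A_k-F).
\]

Let $\Theta(y_1,y_2)=(\tfrac23y_1,\tfrac49y_2)$ and $\rho_x=(2/3)^x$. Define points $A_k,B_k$, $k\in\mathbb Z$, by $A_{k+2}=\Theta A_k$, $B_{k+2}=\Theta B_k$, and
\[
\begin{array}{c|ccc}
k&0&1&2\\\hline
A_k&(228,\ 20827.8)&(220,\ 19591.8)&(152,\ 9256.8)\\
B_k&(324,\ 42733.8)&(224,\ 20209.8)&(216,\ 18992.8)
\end{array}
\]
In the $k$-th state of the idealized path, one household is at $A_k$ and the other at $B_k$. Each leads twice and then follows twice. Only large values of $k$, for which the points are close to the origin, will be used in the actual economy. The effect of two idealized trades on the household near $B_0$ is described by the return map
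\[
\Psi(B)=\Theta^{-1}G_2\bigl(A_1,G_1(B,A_0)\bigr).
\]

\begin{lemma}\label{lemOrbit}
The points $A_k,B_k$ have the following properties.
\begin{itemize}
\item[i.] $G_1(B_0,A_0)=B_1$ and $G_2(A_1,B_1)=B_2$, with follower's speeds $1/2$ and $1/9$.
\item[ii.] $\Psi(B_0)=B_0$, and the Jacobian of $\Psi$ at $B_0$ has eigenvalues $0$ and $-1031/1572$.
\item[iii.] Let $k\in\{0,1\}$ and $X\in\{A_k,B_k\}$. Then $X_1\leq A_{j,1}-4$ for $j<k$, and $\Phi_j(X)\geq19$ for $j\geq k+2$.
\end{itemize}
\end{lemma}

Item ii says that errors die out even when measured in the shrinking units of the path. Item iii will prevent the auctioneer from going back or skipping ahead.

To pass to the actual economy, I replace the points $A_k$ by boxes. For $\eta\in(0,1)$, let $R_0$ and $R_1$ be the open squares of half-side $\eta$ centered at $A_0$ and $A_1$, and let $R_{k+2}=\Theta R_k$. These boxes are disjoint.

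\begin{proposition}\label{propPath}
There are $\eta\in(0,1)$, $n_0\geq1$, $C_0>0$, and nonempty open sets $U_N$, $N\geq n_0$, of allocations with $a^1\neq a^2$, such that the following holds. Take any finite sequence of trades starting in $U_N$, each with $\Vert s\Vert_\infty\geq1-\eta$ and with a price in $\bigcup_{i\geq2n_0}R_i$. Let $j$ be the index of the last box used, with $j=2N$ for the empty sequence. Then, at the resulting allocation $\omega$:
\begin{itemize}
\item[i.] every price in $R_{j+1}$ is trade-compatible, while no price in $R_i$ is, for $i\geq2n_0$ and $i\notin\{j,j+1\}$;
\item[ii.] all positions have norm at most $C_0\rho_{j/2}$, and $\T(\omega)$ lies within $C_0\rho_{j/2}$ of $\mathcal K$;
\item[iii.] $\Vert\omega-\bar\omega\Vert\leq C_0\rho_N$.
\end{itemize}
\end{proposition}

Proposition \ref{propPath} is deterministic. It holds wherever the prices fall inside the boxes and however many times each box is used.

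\section{Price traps}\label{sec5}

\begin{definition}\label{defTrap}
A price density $\psi$ is a \emph{trap} if there is $\delta<1$ such that, for every $\varepsilon>0$, some nonempty open set $U$ of allocations with $a^1\neq a^2$ has the following property. For every $\psi$-process with speed at least $\delta$ starting in $U$, the probability is at least $1-\varepsilon$ that
\[
\sup_t\Vert\omega_t-\bar\omega\Vert\leq\varepsilon,\qquad q_t\to q^*,\qquad\text{and}\qquad\omega_t\to\omega_\infty\notin\mathcal P .
\]
\end{definition}

The definition covers the maximum-speed process, which exists by Lemma \ref{lemExist}. Let $Q_j=q(R_j)$ and $Q=\bigcup_{j\geq2n_0}Q_j$, and let $W_j$ be the set of prices within $C_0\rho_{j/2}$ of $\mathcal K$.

\begin{proposition}\label{propCriterion}
A price density is a trap whenever
\begin{equation}\label{eqCriterion}
\sum_{j\geq2n_0}\frac{\nu(W_j\setminus Q)}{\nu(Q_{j+1})}<\infty .
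\end{equation}
\end{proposition}

The area of $W_j$ decays geometrically, so very little mass is needed to satisfy (\ref{eqCriterion}). This gives the main result.

\begin{theorem}[Price traps]\label{thmTrap}
Consider any economy of Section \ref{sec3}.
\begin{itemize}
\item[i.] For every locally bounded price density $\psi_0$ and every $\zeta>0$, there is $\chi\geq0$ such that $\psi_0+\chi$ is a trap. The function $\chi$ has integral less than $\zeta$, vanishes outside the ball of radius $\zeta$ around $q^*$, is smooth except at $q^*$, and belongs to $L^r$ for $1\leq r<3/2$.
\item[ii.] There is a bounded smooth trap that is strictly positive off the line $\Lambda$.
\end{itemize}
In particular, the Stochastic First Welfare Theorem becomes false if $H=L=2$ is replaced by $H=L=3$.
\end{theorem}

In Dognini (2025, Example 7), sticky prices are modeled by a density concentrated around a reference price, and they affect which point of the contract curve is reached. By Theorem \ref{thmTwo}, that is their only effect on the limit when there are two goods and speeds are bounded away from zero. In Example \ref{ex1}, by contrast, a suitably shaped stickiness around $(1,1)$ prevents almost all the gains from trade from ever being realized.

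\section{Any number of goods}\label{sec6}

With more households, the price no longer determines the speeds. The Stochastic First Welfare Theorem allows any choice with $\Vert s\Vert_\infty=1$, and this freedom yields a simpler counterexample in every dimension.

\begin{theorem}\label{thmMany}
Let $L\geq3$ and $H\geq L+2$, and let all households have the utility function $(c_1\cdots c_L)^{1/L}$. There is a strictly positive price density $\psi$, continuous except at $(1,\ldots,1)$, with the following property. For every $\varepsilon>0$, some maximum-speed $\psi$-process, started at a suitable allocation, converges to an allocation outside $\mathcal P$ with probability at least $1-\varepsilon$.
\end{theorem}

Here the density has a single peak, which is radially symmetric in the coordinates of the proof. The steering is done by the speeds, which ration some households out of the market. In this respect, the example is weaker than Theorem \ref{thmTrap}.

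\section{Concluding remarks}\label{sec7}

With its other hypotheses unchanged, the Stochastic First Welfare Theorem holds for all numbers of households if, and only if, $L=2$. For three goods, Theorem \ref{thmTrap} also rules out several natural repairs. It does not help to assume Cobb--Douglas preferences, to require that everyone trade, or to discard a null set of initial allocations. Nor is it enough that the density be locally bounded away from zero (take $\psi_0$ continuous and positive in item i), or that it be bounded and smooth (item ii).

The results have three limits. First, each density constructed here is either unbounded or not locally bounded away from zero, so I claim no failure for densities that are continuous and strictly positive everywhere. Second, the open sets in Theorem \ref{thmTrap} are small, and the proof needs speeds close to the maximum. Third, for $L\geq4$, I have not constructed a trap in which the price alone determines the trades.

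\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thmTwo}]
Let $r_h(\omega)$ be the marginal rate of substitution of household $h$. By quasi-concavity, $z^h_1$ has the sign of $r_h-q$, so $\T(\omega)=(\min_hr_h,\max_hr_h)$. The process stays in $\mathcal D(\omega_0)$, where all the $r_h$ lie in a compact interval $I\subset\R_{++}$.

Fix $\varepsilon>0$, and let $\mathcal D_\varepsilon$ be the part of $\mathcal D(\omega_0)$ where $\max_hr_h-\min_hr_h\geq\varepsilon$. At any such allocation, two consecutive rates are at least $\varepsilon/H$ apart. Hence $\T(\omega)$ contains an interval of length $\varepsilon'=\varepsilon/(3H)$ whose points are at distance at least $\varepsilon'$ from every $r_h$. The function $x\mapsto\nu([x,x+\varepsilon'])$ is continuous and positive on $I$. The next price is therefore at distance at least $\varepsilon'$ from every $r_h$ with probability at least some $c_1>0$, uniformly on $\mathcal D_\varepsilon$.

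In that event, a household with $s_h\geq\delta$ gains at least $u^h(\omega^h+\delta z^h)-u^h(\omega^h)$. This quantity is continuous and positive on the compact set $\{(\omega,q)\in\mathcal D(\omega_0)\times I\mid|q-r_h(\omega)|\geq\varepsilon'\}$, so it is at least some $c_2>0$. Nobody ever loses. Thus $V_t=\sum_hu^h(\omega^h_t)$ satisfies
\[
\mathbb E[V_t-V_{t-1}]\geq c_1c_2\,\Prob(\omega_{t-1}\in\mathcal D_\varepsilon).
\]
Since $V_t$ is bounded, the Borel--Cantelli lemma shows that $\mathcal D_\varepsilon$ is almost surely visited finitely often. Taking $\varepsilon=1,1/2,\ldots$, we find that almost surely all cluster points of $\{\omega_t\}$ lie in $\mathcal P$. They give the same utility levels, because each $u^h(\omega_t^h)$ is monotone. The midpoint of two distinct cluster points would Pareto dominate both, so there is only one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemTrade}]
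Let $m_h=p(y)\cdot\omega^h$. The Cobb--Douglas demand formula gives
\begin{equation}\label{eqDemand}
z^h=m_h\beta(y)-\omega^h\quad(h=1,2),\qquad z^3=m_3\,g\circ\beta(y)-\omega^3 .
\end{equation}
The kernel of $\pi_y$ is spanned by $\beta(y)$, and $p(y)\cdot\beta(y)=1$. Hence $\pi_y$ is injective on the plane orthogonal to $p(y)$, which contains every $z^h$. Since $\pi_y(z^h)=w_h(y-a^h)$ for $h=1,2$, we obtain (\ref{eqTrade}). The new bundle is $(1-s_h)w_h\beta(a^h)+s_hm_h\beta(y)$, whose weight is $w_h'=(1-s_h)w_h+s_hm_h$. This gives (\ref{eqUpdate}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemExist}]
Let $E$ be the plane spanned by $\omega^1$ and $\omega^2$, and let $\varphi$ be a linear functional with kernel $E$. I claim that $\varphi(z^3)\neq0$ for some price $y$ in the open segment $(a^1,a^2)$. Otherwise, by (\ref{eqDemand}),
\[
\varphi(g\circ c)\sum_{i=1}^3\frac{\alpha_i\omega^3_i}{c_i}=\varphi(\omega^3)
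\]
on an open subset of the cone $E\cap\R^3_{++}$, and so on the whole cone by analyticity. The sum tends to infinity as $c$ approaches a nonzero point of either edge of the cone. Thus $\varphi(g\circ c)$ vanishes on both edges, and hence on $E$. Then $E$ contains $\omega^1$, $g\circ\omega^1$, and $g\circ g\circ\omega^1$. These are linearly independent because the $g_i$ are distinct, a contradiction.

At such a price $y$, the vector $\pi_y(z^3)$ is not parallel to $a^1-a^2$. For all nearby $y'$ on one side of the segment, the ray from $y'$ in the direction $\pi_{y'}(z^3)$ therefore meets $(a^1,a^2)$. This gives a strictly positive solution of (\ref{eqTrade}), so $\T(\omega)$ has nonempty interior.

Next, for $c\in\R^3_{++}$, the cross product of $(p\cdot c)\alpha-p\circ c$ and $(p\cdot\omega^3)\gamma-p\circ\omega^3$ is a homogeneous polynomial in $p$. At $p=(1,0,0)$, its first coordinate is $c_1\omega^3_1(\alpha_2\gamma_3-\alpha_3\gamma_2)\neq0$. Taking $c=\omega^1,\omega^2,\omega^1+\omega^2$, we see that, at almost every price, $z^3$ is linearly independent of each of $z^1$, $z^2$, and $z^1+z^2$. Also, $z^1$ and $z^2$ are independent when $y$ is off the line through $a^1$ and $a^2$.

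At all these prices, the elements of $\mathcal S(\omega,q)$ are proportional, are strictly positive, and have $s_1\neq s_2$. By (\ref{eqUpdate}), the two new positions could coincide only if $s_1=s_2=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemLocal}]
We have $g\circ\beta(y)=\beta(y)+d_1+y_1d_1\circ d_1+y_2d_1\circ d_2$, with $\kappa(d_1)=(1,0)$ and $\kappa(d_1\circ d_1)=(0,1)$. By (\ref{eqDemand}) and the resource constraint,
\[
\kappa(z^3)=m_3\bigl[(1,y_1)+y+y_2\,\kappa(d_1\circ d_2)\bigr]+w_1a^1+w_2a^2 .
\]
For small $y$, we have $m_3=w_3+O(\Vert y\Vert)$, and $\pi_y(z^3)$ differs from $\kappa(z^3)$ by a bounded multiple of $y$. Items i and ii follow.

For item iii, notice that $\omega^h=w_h(\one+O(\rho))$ for all three households. The equation $\sum_hs_hz^h=0$ can be written as
\[
p\circ\sum_hs_h\omega^h=(s_1\,p\cdot\omega^1+s_2\,p\cdot\omega^2)\,\alpha+(s_3\,p\cdot\omega^3)\,\gamma .
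\]
If $s\neq0$, then $p$ is proportional to $(\one+O(\rho))\circ(\theta\alpha+(1-\theta)\gamma)$ for some $\theta\in[0,1]$. The normalization of $\theta\alpha+(1-\theta)\gamma$ lies in $\mathcal K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemOrbit}]
Direct substitution gives
\begin{align*}
\Phi_1(B_0)&=23142-220\cdot104=262,&\Phi_1(A_0)&=1236-220\cdot8=-524,\\
\Phi_2(A_1)&=10335-152\cdot68=-1,&\Phi_2(B_1)&=10953-152\cdot72=9,\\
\Phi_2(A_0)&=11571-152\cdot76=19,&\Phi_2(B_0)&=33477-152\cdot172=7333,\\
\Phi_0(B_0)&=21906-228\cdot96=18,&\Phi_3(A_1)&=(97959-96800)/9=1159/9.
\end{align*}
Item i follows from the first two rows, since $B_1=A_0+\frac12(A_1-A_0)$ and $B_2=B_1+\frac19(A_2-B_1)$. In particular, $\Psi(B_0)=B_0$.

The map $\Psi$ depends on $B$ only through $\sigma=\Phi_1(B)/524$. With $F_\sigma=A_0+\sigma(A_1-A_0)$, we have $\Phi_2(F_\sigma)=19-20\sigma$ and
\[
\Theta\Psi=F_\sigma+\frac{A_2-F_\sigma}{19-20\sigma}.
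\]
The derivative of the right-hand side at $\sigma=1/2$ is
\[
\tfrac89(-8,-1236)+\tfrac{20}{81}(-72,-10953)=\bigl(-\tfrac{224}9,-\tfrac{34228}9\bigr),
\]
so $d\Psi/d\sigma=(-112/3,-8557)$. The Jacobian of $\Psi$ thus has rank one, and its trace is $(-8557+220\cdot112/3)/524=-1031/1572$. This proves item ii.

The sequence $A_{j,1}$ is decreasing, with $A_{-1,1}=330$ and $A_{0,1}=228$. This gives the first half of item iii. For the second half, I use the identities $\Phi_{j+2}(\Theta X)=\frac49\Phi_j(X)$ and
\begin{equation}\label{eqChain}
\Phi_{j+2}(X)=\Phi_j(X)+\Phi_{j+2}(A_j)+\tfrac13A_{j,1}(X_1-A_{j,1}).
\end{equation}
The first identity and the values of $\Phi_2(A_0)$ and $\Phi_3(A_1)$ show that $\Phi_{j+2}(A_j)>0$ for all $j$. Hence $\Phi_{j+2}(X)>\Phi_j(X)$ whenever $X_1\geq A_{j,1}$, and it suffices to check $j=k+2$ and $j=k+3$.

For $k=0$, the values of $\Phi_2$ are listed above, while (\ref{eqChain}) gives $\Phi_3(A_0)=1723/9$ and $\Phi_3(B_0)>262$. For $k=1$, we have $\Phi_3(A_1)=1159/9$, and $\Phi_3(B_1)$ is the average of $\Phi_3(A_0)$ and $\Phi_3(A_1)$. Finally, by (\ref{eqChain}), both $\Phi_4(A_1)$ and $\Phi_4(B_1)$ exceed $-1+152\cdot68/3$.
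\end{proof}

\begin{proof}[Proof of Proposition \ref{propPath}]
The constants are chosen in the order $r_0,r,\eta,n_0$. The radius $r_0$ is small enough for the sign conditions in Steps 2--4. By Lemma \ref{lemOrbit}.ii, there is a norm $|\cdot|_*$ in which the Jacobian of $\Psi$ at $B_0$ has norm less than $2/3$. Choose $r>0$ so that $|B-B_0|_*\leq r$ implies
\begin{equation}\label{eqContract}
|\Psi(B)-B_0|_*\leq\tfrac23r,\qquad\Vert B-B_0\Vert\leq\tfrac12r_0,\qquad\Vert G_1(B,A_0)-B_1\Vert\leq\tfrac12r_0 .
\end{equation}
Then take $\eta$ small, and $n_0$ so large that $\rho_{n_0}\leq\eta$ and that Lemma \ref{lemLocal} applies below with $C=10^5$. Implied constants do not depend on $r$, $\eta$, $n_0$, $N$, or the number of trades.

An allocation is determined by $(w_1,w_2,a^1,a^2)$. Let $U_N$ be given by
\[
|w_1-1|<\rho_N,\quad|w_2-1|<\rho_N,\quad\Theta^{-N}a^1\in R_0,\quad|\Theta^{-N}a^2-B_0|_*<r/2 .
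\]
To work \emph{at level $n\geq N$} means to apply $\Theta^{-n}$ to all prices, positions, and vectors in the plane, so that $R_{2n+k}$ becomes $R_k$. Suppose that, at level $n$, the price $Y$ and the positions of households 1 and 2 have coordinates bounded by $10^5$. By Lemma \ref{lemLocal}.i, each of $\kappa(z^3)$ and $\pi_y(z^3)$ then takes the form
\begin{equation}\label{eqPush}
\lambda\,(1,\,Y_1+O(\eta)),\qquad\lambda\geq1/(4\eta).
\end{equation}
The required bound on the weights is supplied by the first step.

\medskip\noindent\emph{Step 1: weights.} Suppose that all prices so far lie in $\bigcup_{i\geq2N}R_i$. By Lemma \ref{lemTrade}, $a^1$ and $a^2$ lie in the convex hull of these prices and the initial positions, so they are $O(\rho_N)$. Thus $\omega^h=w_h\one+O(\rho_N)$ for $h=1,2$, and by subtraction for $h=3$. Utility never falls, so
\[
\min_i\omega^h_{0,i}\leq u^h(\omega_0^h)\leq u^h(\omega^h)\leq\max_i\omega^h_i .
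\]
Hence $w_h\geq1-O(\rho_N)$. The weights add up to three, so $w_h=1+O(\rho_N)$ for all $h$, and $\omega=\bar\omega+O(\rho_N)$.

\medskip
In Steps 2 and 3, assume that $k\in\{0,1\}$ and that, at level $n$, households 1 and 2 are within $r_0$ of $A_k$ and $B_k$, in either order.

\medskip\noindent\emph{Step 2: excluded boxes.} Let $Y\in R_i$, with $2n+i\geq2n_0$. If $i<k$, then by Lemma \ref{lemOrbit}.iii, $Y_1$ exceeds the first coordinates of both positions. By Lemma \ref{lemLocal}.ii, the first coordinate of (\ref{eqTrade}) forces $s=0$.

If $i\geq k+2$, let $\varphi(v)=v_2-(Y_1+O(\eta))v_1$ be the functional that annihilates $\pi_y(z^3)$, as given by (\ref{eqPush}). For either position $X$,
\begin{equation}\label{eqFunctional}
\varphi(X-Y)=\Phi_i(X)+O(\eta).
\end{equation}
This is positive by Lemma \ref{lemOrbit}.iii, uniformly in $i$. Applying $\varphi$ to (\ref{eqTrade}) gives $s_1=s_2=0$, and then $s_3=0$.

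\medskip\noindent\emph{Step 3: the next box.} Let $Y\in R_{k+1}$. Name the positions so that $(M,F)$ is near $(B_0,A_0)$ if $k=0$ and near $(A_1,B_1)$ if $k=1$. Formula (\ref{eqFunctional}) also holds for $i=k+1$. Equation (\ref{eqTrade}) is equivalent to the two equations obtained by applying $\varphi$ and by taking first coordinates. The former reads
\[
s_F=\Bigl(-\frac{\Phi_{k+1}(M)}{\Phi_{k+1}(F)}+O(\eta)\Bigr)s_M,
\]
with a coefficient near $1/2$ or $1/9$. Since $M_1,F_1>Y_1$, the latter then makes $s_3$ a positive multiple of $s_M$, and this multiple is $O(\eta)$ by (\ref{eqPush}). So $Y$ is trade-compatible, and $s_M=\Vert s\Vert_\infty$.

If $\Vert s\Vert_\infty\geq1-\eta$, then (\ref{eqUpdate}) puts the leader within $O(\eta)$ of $A_{k+1}$. By convexity, it stays within $O(\eta)$ of $A_{k+1}$ during any further trades in $R_{k+1}$.

\medskip\noindent\emph{Step 4: repeated trades in one box.} At level $n$, consider any finite run of trades in $R_i$, $i\in\{0,1,2\}$, that takes the positions $(M,F)$ to $(M',F')$. Assume that $(M,F)$ is within $r_0$, in each component, of $(A_0,B_0)$, $(B_0,A_0)$, or $(A_1,B_1)$, respectively. Then $|\Phi_i(F)|\geq1$. Assume also that $M'=A_i+O(\eta)$. I claim that
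\begin{equation}\label{eqRun}
F'=G_i(M,F)+O(\eta).
\end{equation}

The positions stay bounded during the run, by convexity. By (\ref{eqPush}), each trade changes $\mu=w_1a^1+w_2a^2=-\kappa(\omega^3)$ by $-\tau(1,A_{i,1}+O(\eta))$ for some $\tau\geq0$. The sum of these $\tau$ is the total decrease in $\mu_1$, which is $O(1)$. Therefore $\mu_2-A_{i,1}\mu_1$ changes by $O(\eta)$ over the entire run. As the weights are $1+O(\eta)$,
\[
\Phi_i(M')+\Phi_i(F')=\Phi_i(M)+\Phi_i(F)+O(\eta).
\]
Moreover, $F'$ lies in the convex hull of $F$ and $R_i$, so $F'=F+\sigma(A_i-F)+O(\eta)$ for some $\sigma\in[0,1]$. Substituting $\Phi_i(M')=O(\eta)$ and $\Phi_i(F')=(1-\sigma)\Phi_i(F)+O(\eta)$ gives $\sigma=-\Phi_i(M)/\Phi_i(F)+O(\eta)$. This proves (\ref{eqRun}).

\medskip\noindent\emph{Step 5: induction.} I show, by induction on the number of trades, that the index starts at $2N$ and rises by zero or one at each trade, and that the positions at level $n$ are
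\begin{align*}
&A_0+O(\eta)\ \text{ and }\ B&&\text{if }j=2n,\\
&A_1+O(\eta)\ \text{ and }\ G_1(B,A_0)+O(\eta)&&\text{if }j=2n+1,
\end{align*}
for some $B$ with $|B-B_0|_*\leq r$. By (\ref{eqContract}), this description implies the assumption of Steps 2 and 3. So the next index is $j$ or $j+1$, and Step 1 continues to apply. To describe the new positions, consider the run of trades in the current box.

If it is the initial run in $R_{2N}$, work at level $N$. Household 1 stays in $R_0$, and by (\ref{eqRun}) household 2 moves by $O(\eta)$. It remains within $r$ of $B_0$ in the norm $|\cdot|_*$.

If it is a run in $R_{2n+1}$, Step 3 puts the leader at $A_1+O(\eta)$. By (\ref{eqRun}), the follower is at $G_1(B,A_0)+O(\eta)$.

If it is a run in $R_{2n+2}$, the same steps put the leader at $A_2+O(\eta)$ and the follower at $\Theta\Psi(B)+O(\eta)$. At level $n+1$, these become $A_0+O(\eta)$ and a point $B'$ with $|B'-B_0|_*\leq\frac23r+O(\eta)\leq r$.

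The constants do not accumulate. The bound on the leader's error in Step 3 does not depend on earlier errors, and the follower's error is absorbed by $r$ after every two boxes. Item i now follows from Steps 2 and 3, item ii from the description of the positions and Lemma \ref{lemLocal}.iii, and item iii from Step 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propCriterion}]
Take $\delta=1-\eta$ and $\omega_0\in U_N$. Let $e_j$ be the $j$-th term of (\ref{eqCriterion}), and let $\tau$ be the first time at which $q_t\notin Q$. Let $E_{t,j}$ be the event that $\tau\geq t$ and that the index after $t-1$ trades is $j$. On this event, $Q_{j+1}\subseteq\T(\omega_{t-1})\subseteq W_j$ by Proposition \ref{propPath}. Thus (\ref{eqLaw}) gives
\[
\Prob(E_{t,j}\cap\{\tau=t\})\leq e_j\,\Prob(E_{t,j}\cap\{q_t\in Q_{j+1}\}).
\]
For fixed $j$, the events on the right are disjoint, because the index never decreases. Summing over $t$ and $j$ yields $\Prob(\tau<\infty)\leq\sum_{j\geq2N}e_j$. For large $N$, both this sum and $C_0\rho_N$ are less than $\varepsilon$.

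On $E_{t,j}$, the conditional probability of moving to $Q_{j+1}$ is at least $\nu(Q_{j+1})/\nu(\R^2_{++})>0$. So the index tends to infinity almost surely on $\{\tau=\infty\}$. Then $q_t\to q^*$, all positions tend to zero, and $\Vert\omega_t-\bar\omega\Vert\leq C_0\rho_N$ for all $t$. Each $u^h(\omega_t^h)=w_h\,u^h(\beta(a^h))$ is monotone and bounded, so the weights converge to positive limits. Hence $\omega_t$ converges to an allocation in which every bundle is a positive multiple of $\one$. The gradients there are $\alpha$, $\alpha$, and $\gamma$, which are not all parallel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmTrap}]
Fix smooth probability densities with compact support in $R_0$ and in $R_1$. Pushing them forward by $y\mapsto q(\Theta^ny)$ gives smooth probability densities $f_j$ supported in the disjoint sets $Q_j$, $j\geq2n_0$, which shrink to $q^*$. We have $f_j=O(\rho_{j/2}^{-3})$, and each derivative of $f_j$ is bounded by a constant times a fixed power of $1/\rho_{j/2}$.

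For item i, let
\[
\chi=\sum_{j\geq J}j^2\rho_{j/2}\,f_j .
\]
For large $J$, this function has the required integral and support. It is smooth away from $q^*$, where the sum is locally finite. Also, $\int\chi^r=O\bigl(\sum_jj^{2r}\rho_{j/2}^{3-2r}\bigr)$ is finite for $1\leq r<3/2$. For large $j$, the set $W_j$ lies in a fixed compact subset of $\R^2_{++}$ and has area $O(\rho_{j/2})$. Since $\chi$ vanishes outside $Q$, the terms of (\ref{eqCriterion}) for $\psi_0+\chi$ are $O(j^{-2})$.

For item ii, let
\[
\psi(q)=\exp\bigl(-\Vert q\Vert^2-\operatorname{dist}(q,\Lambda)^{-2}\bigr)+\sum_{j\geq2n_0}\exp(-1/\rho_{j/2})\,f_j(q),
\]
where the first term is zero on $\Lambda$. The series and all its termwise derivatives converge uniformly. So $\psi$ is smooth, bounded, integrable, and positive off $\Lambda$. The terms of (\ref{eqCriterion}) are
\[
O\Bigl(\exp\bigl(\rho_{(j+1)/2}^{-1}-(C_0\rho_{j/2})^{-2}\bigr)\Bigr),
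\]
and these are summable. In both cases, Proposition \ref{propCriterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMany}]
Let $Z=\{y\in\R^L\mid\sum_iy_i=0\}$. Write bundles as $\omega^h=w_h(\one+a^h)$ with $a^h\in Z$, and prices as $p_i(y)=1/(L(1+y_i))$, with $y$ in the bounded simplex where $\one+y\in\R^L_{++}$. As in Lemma \ref{lemTrade}, markets balance exactly when
\begin{equation}\label{eqMany}
\sum_hs_hw_h(a^h-y)=0,
\end{equation}
and all positions move according to (\ref{eqUpdate}). So $\T(\omega)$ lies between the convex hull of the positions and the interior of that hull.

In the coordinate $y$, give $\nu$ the density $f(\Vert y\Vert)$, where $f(r)=r^{1-L}(\log r)^{-2}$ for $0<r\leq1/e$ and $f(r)=f(1/e)$ otherwise. This defines $\psi$. The ball of radius $r\leq1/e$ around the origin has mass $c/\log(1/r)$, for a constant $c>0$.

Let $v_1,\ldots,v_L\in Z$ be unit vectors forming a regular simplex centered at the origin. Number the households from $0$, and give them all weight one. Start with $a^0=0$, with $a^h=\xi_0v_h$ for $1\leq h\leq L$, where $\xi_0$ is small, and with all remaining households at $v_1/2$. I keep track of a scale $\xi$, initially $\xi_0$, and write $\ell=\log(1/\xi)$. A draw is \emph{good} if $0<\Vert y\Vert\leq\xi e^{-\sqrt\ell}$.

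\medskip\noindent\emph{Speeds while all draws are good.} Put $\lambda=(\Vert y\Vert/\xi)^{1/2}$, and let the new scale be $\xi'=\lambda\xi$. Set $s_0=1$, $s_h=1-\lambda(1+b_h)$ for $1\leq h\leq L$, and $s_h=0$ for $h>L$. Households $0,\ldots,L$ jointly hold $(L+1)\one$, so (\ref{eqMany}) becomes
\begin{equation}\label{eqCorrection}
\sum_{h=1}^Lb_h\,\frac{w_h(a^h-y)}{\xi}=\frac{(L+1)(1-1/\lambda)y+w_0(a^0-y)}{\xi}.
\end{equation}
Household $0$ sits at the previous price. Hence $\Vert a^0\Vert/\xi=\lambda_-$, the previous value of $\lambda$, taken as zero at the start. The right-hand side of (\ref{eqCorrection}) is thus $O(\lambda+\lambda_-)$.

Suppose that each $a^h/\xi$, $1\leq h\leq L$, is close to $v_h$ and that the weights are close to one. Since the $v_h$ span $Z$, the least-norm solution of (\ref{eqCorrection}) satisfies $b=O(\lambda+\lambda_-)$, and so $s\in[0,1]^H$. Each weight is multiplied by $1+O(\xi)$. By (\ref{eqUpdate}), the new value of $a^h/\xi$ differs from the old one by $O(\lambda+\lambda_-+\xi)$.

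Along good draws, $\lambda\leq e^{-\sqrt\ell/2}$, so $\ell_t\geq\ell_0+t$ if $\ell_0\geq4$. The sum of all these errors is $O\bigl(\sum_te^{-\sqrt{\ell_0+t}/2}\bigr)$, which tends to zero as $\ell_0\to\infty$. For small $\xi_0$, the supposition therefore holds at every step, by induction. If all draws are good, the weights converge and $a^0,\ldots,a^L$ tend to zero, while the other households stay at $v_1/2$. The limit is not Pareto optimal.

\medskip\noindent\emph{Probability that all draws are good.} After good draws, $\T(\omega)$ contains the ball of radius $\xi e^{-\sqrt\ell}$ and lies within $2\xi$ of the segment $[0,v_1/2]$. Each sphere of radius $r\geq\xi$ around the origin meets this tube in area $O(\xi^{L-2})$. The mass of $\T(\omega)$ outside the ball of radius $\xi$ is therefore
\[
O\Bigl(\xi^{L-2}\int_\xi^1f(r)\,dr\Bigr)=O(\ell^{-2}),
\]
as one sees by splitting the integral at $\sqrt\xi$ and using $L\geq3$. It follows that
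\[
\frac c{\ell+\sqrt\ell}\leq\nu(\T(\omega))\leq\frac c\ell+O(\ell^{-2}),
\]
where the left-hand side is the mass of the good draws. So the next draw fails to be good with probability $O(\ell^{-1/2})$.

The ball of radius $\xi^3$ has mass $c/(3\ell)$. With probability at least $1/4$, the draw lies in it, and then $\ell$ at least doubles. With $\theta=\frac34+\frac1{4\sqrt2}<1$, we obtain
\[
\mathbb E\bigl[\ell_t^{-1/2};\ \text{the first $t$ draws are good}\bigr]\leq\theta^t\ell_0^{-1/2}.
\]
Summing over $t$, the probability that some draw is not good is $O(\ell_0^{-1/2})$. This is less than $\varepsilon$ for small $\xi_0$.

\medskip\noindent\emph{Continuation after a draw that is not good.} It remains to choose speeds that keep $\nu(\T(\omega))$ positive. Suppose that the positions affinely span $Z$, as they do before the first such draw. For $y$ interior to their hull, (\ref{eqMany}) has strictly positive solutions.

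If $s_h=s_k$ for all solutions, with $h\neq k$, then some linear functional $\varphi$ on $Z$ has $w_j\varphi(a^j-y)$ equal to $1$ for $j=h$, to $-1$ for $j=k$, and to $0$ otherwise. A hyperplane through $y$ then contains the weighted mean of $a^h$ and $a^k$, together with all the other positions. These points span an affine subspace of codimension at most one, so this confines $y$ to a null set.

For almost every $y$, we can thus choose a strictly positive solution with a unique largest coordinate, equal to one. The choice can be made measurably, since the conditions are semialgebraic. One household moves to $y$, and the vectors $a^h-y$ of the others are multiplied by positive numbers. By (\ref{eqMany}), those vectors span $Z$. So the new positions again affinely span $Z$, and the process is well defined at all times.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
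\item Champsaur, P. and B. Cornet (1990). Walrasian exchange processes. In \emph{Economic Decision-Making: Games, Econometrics and Optimisation}. North-Holland.
\item Dognini, L. L. B. (2025). Stochastic non-t\^atonnement processes and the attraction principle. arXiv:2509.17248, version of September 30, 2026.
\item Feldman, A. M. (1973). Bilateral trading processes, pairwise optimality, and Pareto optimality. \emph{Review of Economic Studies} 40, 463--473.
\item Hahn, F. H. (1962). On the stability of a pure exchange equilibrium. \emph{International Economic Review} 3, 206--213.
\item Hurwicz, L., R. Radner, and S. Reiter (1975). A stochastic decentralized resource allocation process: Parts I and II. \emph{Econometrica} 43, issues 2 and 3.
\item McKinnon, K. I. M. (1998). Convergence of the Nelder--Mead simplex method to a nonstationary point. \emph{SIAM Journal on Optimization} 9, 148--158.
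\item Smale, S. (1976). Exchange processes with price adjustment. \emph{Journal of Mathematical Economics} 3, 211--226.
\item Uzawa, H. (1962). On the stability of Edgeworth's barter process. \emph{International Economic Review} 3, 218--232.
\item Wolfe, P. (1972). On the convergence of gradient methods under constraint. \emph{IBM Journal of Research and Development} 16, 407--411.
\end{list}

\end{document}
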